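# Sharp Convergence Conditions for Hierarchical Structure Learning Automata in Nonstationary S-Model Environments With a Prescribed Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**—A relative reward strength algorithm with weighted scores is proposed for hierarchical structure learning automata. The environment is only assumed to give one path a cumulative lead in mean reward of order at least $t\gamma(t)$, where $\gamma$ is a known nonincreasing sequence. For any nonincreasing $\varepsilon(t)\to0$ with $\sum\varepsilon(t)\gamma(t)^2=\infty$, the probability of choosing another path is almost surely at most $\varepsilon(t)$ for all large $t$. If the series converges, no algorithm attains this order in all such environments. Under a mild further condition on $\varepsilon$, a self-tuning version also attains the order $t\log\log t/G(t)^2$, where $G(t)$ is the unknown actual lead. The iterated logarithm is necessary when the environment may react to the learner.

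**Index Terms**—Almost sure convergence, hierarchical structure learning automata (HSLA), nonstationary environment, relative reward strength algorithm.

## I. INTRODUCTION

The theory of learning automata goes back to Tsetlin [1]; an account is given in [2]. To cope with large action sets, Thathachar and Ramakrishnan [3] arranged automata in a tree, and Thathachar and Sastry [4] equipped such trees with reward estimates. Simha and Kurose [5] introduced the relative reward strength algorithm, which compares the latest rewards of the actions.

Baba and Mogami [6] combined these ideas. They assumed that the smallest mean reward ever offered by one path exceeds the largest ever offered by any other. Their theorem asserts that the probability of this path tends almost surely to $(q_{\max})^N$, where $N$ is the number of levels and $q_{\max}<1$ is a fixed ceiling. Later work on hierarchies has treated multiteacher environments [7], pursuit schemes in stationary environments [8], and restricted communication between levels [9].

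Related results are found in the study of bandit problems. Seldin and Slivkins [10] bound the regret when the cumulative lead of one action grows linearly. Zimmert and Seldin [11] and Zierahn *et al.* [12] treat regret and identification, respectively, when the means move but their differences are fixed. In stationary environments, very sparse exploration suffices for almost sure learning [13]. The closest work for general leads is that of Abbasi-Yadkori *et al.* [14]. With $K$ actions and lead $G(t)$ at a fixed horizon $t$, they bound the identification error of uniform sampling by $K\exp\{-cG(t)^2/(Kt)\}$ and show that the order of the exponent is optimal. This bound tends to zero only if $G(t)/\sqrt t\to\infty$.

These results leave open how small a lead permits convergence with probability 1, and how fast that convergence can be. In this paper, we shall answer both questions for leads of order at least $t\gamma(t)$, with $\gamma$ known and nonincreasing.

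1) The probability of the optimal path can be made to tend to 1 in all such environments if and only if $\sum\gamma(t)^2=\infty$. A nonincreasing rate $\varepsilon(t)\to0$ is attainable if and only if $\sum\varepsilon(t)\gamma(t)^2=\infty$ (Theorems 1 and 2). In particular, a lead of order $\sqrt{t/\log t}$ is enough.

2) If also $t\varepsilon(t)/\log\log t$ is eventually large enough, the rate can adapt to the actual lead. The cost is an iterated logarithm, which is unavoidable in environments that react to the learner (Theorems 3 and 4).

3) Some change in the algorithm of [6] is necessary. For $N=2$, the theorem of [6] fails in a stationary environment (Proposition 1). Our Theorem 1 gives its conclusion for the modified algorithm, in finite time and under weaker hypotheses.

Several of our tools are known. Importance weighting with uniform exploration is taken from [15]. Finite-time absorption under Euclidean projection occurs in learning in games [16], and tests on importance-weighted sums control exploration in [17]. The noise estimates follow [18] and [19]. The converse results use the absolute continuity method of [20] and [21] and sparse mixtures as in [22]. Theorem 4 is analogous to Farrell's bound for sequential tests [23].

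## II. BASIC MODEL OF A LEARNING SYSTEM IN AN UNKNOWN ENVIRONMENT

At each time $t=1,2,\dots$, the system draws one of $K\ge2$ alternatives $\phi(t)$ from a probability vector $\pi(t)$. It then observes a reward $\beta(t)\in[0,1]$. This is the S-model; the P-model is the special case $\beta(t)\in\{0,1\}$.

Let $\mathcal F_t$ describe everything that has happened up to time $t$. A sequence is *predictable* if its value at $t$ is $\mathcal F_{t-1}$-measurable. We assume that

$$\Pr\{\phi(t)=\phi\mid\mathcal F_{t-1}\}=\pi_\phi(t),\qquad E\{\beta(t)\mathbf 1_{\{\phi(t)=\phi\}}\mid\mathcal F_{t-1}\}=\pi_\phi(t)m_\phi(t),\tag{1}$$

where the mean rewards $m_\phi(t)\in[0,1]$ are predictable and unknown. They may therefore react to the past and to $\pi(t)$.

An *algorithm* is any rule that computes $\pi(t)$ from the earlier choices and rewards, and possibly from an initial random seed. Our converse theorems apply to all such rules, hierarchical or not. A *schedule* is a deterministic nonincreasing sequence in $(0,1]$. Logarithms are natural unless a base is shown.

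## III. HSLA IN THE NONSTATIONARY S-MODEL ENVIRONMENT

### A. The Hierarchy

There are $N\ge1$ levels, and each automaton has $r\ge2$ actions. The automata $Z_x$ are indexed by the words $x$ of length less than $N$ over $\{1,\dots,r\}$. The empty word indexes the top automaton. When actuated, $Z_x$ selects an action $i$ and thereby actuates $Z_{xi}$, until a word of length $N$ has been formed. These $K=r^N$ words are the *paths*, and they are the alternatives of Section II.

Fix $0\le q_{\min}<1/r$ and put $q_{\max}=1-(r-1)q_{\min}$. The action probability vector $\mathbf p_x(t)=(p_{x1}(t),\dots,p_{xr}(t))$ is initially uniform and is kept in

$$\mathcal S=\Big\{\mathbf p:\ \sum_i p_i=1,\ p_i\ge q_{\min}\text{ for all }i\Big\}.$$

### B. The Nonstationary Environment

For deterministic means, the assumption of [6] is that some path $\phi^*$ satisfies

$$\inf_t m_{\phi^*}(t)>\sup_t m_\psi(t)\qquad(\psi\ne\phi^*).\tag{2}$$

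We shall constrain only cumulative sums.

*Definition 1:* Let $\gamma$ be a schedule. The environment has *margin* $\gamma$ if there is a fixed path $\phi^*$, called optimal, whose *lead*

$$G(t)=\min_{\psi\ne\phi^*}\sum_{s=1}^t\big(m_{\phi^*}(s)-m_\psi(s)\big)$$

satisfies $\liminf_{t\to\infty}G(t)/(t\gamma(t))>0$ with probability 1. We write $\pi_*(t)$ for $\pi_{\phi^*}(t)$.

In such an environment there are almost surely $c>0$ and $0\le C<\infty$ with

$$G(t)\ge c\,t\gamma(t)-C\qquad\text{for all }t.\tag{3}$$

These numbers may be random, and they are not given to the learner.

*Remark 1:* Condition (2) implies margin $\gamma\equiv1$. Definition 1 also permits the average advantage to vanish, and it permits the optimal path to be the worst one over arbitrarily long intervals.

## IV. NEW LEARNING ALGORITHMS FOR THE HIERARCHY

In [6], each path stores its latest reward $u_\phi(t)$. These values are passed upward by

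$$v_\phi(t)=u_\phi(t),\qquad v_x(t)=\max_i v_{xi}(t).\tag{4}$$

An actuated automaton changes $p_{xi}$ in proportion to the excess of $v_{xi}$ over the average of its actions. The proof of Lemma 1 of [6] exchanges the maximum in (4) with an expectation; see (13) and (14) there. The exchange is not valid, and the conclusion can fail.

*Proposition 1:* Let $r=N=2$ and $0<q_{\min}<1/2$. Let paths $11$ and $12$ always return $3/5$ and $0$, and let paths $21$ and $22$ return independent fair bits. Then (2) holds with $\phi^*=11$. Nevertheless, under the algorithm of [6] with step sizes $1/(t+1)$, the event $\pi_*(t)\to(q_{\max})^2$ has probability 0.

The proof is in the Appendix. We shall keep (4) and the relative reward update, but change the sampling rule and the stored quantity, and treat the boundary by projection.

### A. Learning Algorithm 1

Choose a schedule $\gamma$, a deterministic nonincreasing sequence $\varepsilon(t)\in[0,1]$, and deterministic step sizes $\lambda_x(t)>0$. Put

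$$\rho(t)=(1-\varepsilon(t))q_{\min}^N+\frac{\varepsilon(t)}K,\qquad w(t)=\rho(t)\gamma(t),\qquad I(t)=\sum_{s=1}^t\rho(s)\gamma(s)^2.\tag{5}$$

We require $\rho(t)>0$. Then $\rho$ and $w$ are schedules.

*Definition 2:* The *score* of a path is given by $u_\phi(0)=0$ and

$$u_\phi(t)=u_\phi(t-1)+w(t)X_\phi(t),\qquad X_\phi(t)=\frac{\beta(t)\mathbf 1_{\{\phi(t)=\phi\}}}{\pi_\phi(t)}.\tag{6}$$

At time $t$, the system proceeds as follows.

1) With probability $\varepsilon(t)$, all levels choose uniformly. Otherwise each actuated automaton uses its vector $\mathbf p_x(t)$. Thus, for $\phi=i_1\cdots i_N$,

$$\pi_\phi(t)=(1-\varepsilon(t))\prod_{n=1}^Np_{i_1\cdots i_n}(t)+\frac{\varepsilon(t)}K\ \ge\ \rho(t).\tag{7}$$

2) The score of the chosen path is updated by (6), and (4) is recomputed along that path.

3) Each actuated automaton sets

$$\mathbf p_x(t+1)=\Pi\big[\mathbf p_x(t)+\lambda_x(t)\Delta\mathbf p_x(t)\big],\qquad \Delta p_{xi}(t)=v_{xi}(t)-\frac1r\sum_{l=1}^rv_{xl}(t),\tag{8}$$

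where $\Pi$ is the Euclidean projection onto $\mathcal S$. The other automata are unchanged.

*Remark 2:* Only the $N$ actuated automata do any work. The exploration decision and the product in (7) are passed down the chosen path.

### B. Learning Algorithm 2 (Self-Tuning Version)

Take $q_{\min}=0$, $\lambda_x(t)=1$, and schedules $\gamma$ and $\varepsilon$. Keep (5), and put $L(t)=\log\log(t+30)$. Time is divided into stages. A stage with *origin* $T$ begins at time $T+1$, and the first origin is 0. Within a stage, let

$$b(t)=\max\Big\{T^{3/4}t^{1/4},\ \sqrt{KtL(t)/\varepsilon(t)}\Big\},\qquad \hat\varepsilon(t)=\frac{KtL(t)}{b(t)^2},\qquad S_\phi(t)=\sum_{s=T+1}^tX_\phi(s).\tag{9}$$

Note that $\hat\varepsilon(t)\le\varepsilon(t)$, with equality for $t>T^3$. Algorithm 1 is changed in three ways.

1) The exploration probability in step 1) is $\hat\varepsilon(t)$. The resulting path probabilities are used in $X_\phi(t)$.

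2) The scores are held fixed for $T<t\le T^3$.

3) The stage ends after the first of its steps $t\ge2T$ at which some path $\phi$ satisfies

$$S_\phi(t)-S_\psi(t)>20\,b(t)\qquad\text{for all }\psi\ne\phi.\tag{10}$$

The score of this path is then set to $t^3+2$, and all other scores to 0. The values (4) are recomputed, every automaton applies (8) once, and $t$ becomes the new origin.

*Remark 3:* At most $1+\log_2t$ restarts occur up to time $t$.

## V. CONVERGENCE THEOREMS

We begin with four lemmas. The first shows that the weights $w$ turn a cumulative lead into a drift of order $I(t)$. Its calculation is of the kind used to prove Hardy's inequality.

*Lemma 1:* If (3) holds, then for all $t$ and all $\psi\ne\phi^*$,

$$\sum_{s=1}^tw(s)\big(m_{\phi^*}(s)-m_\psi(s)\big)\ge\frac c2I(t)-C.$$

*Proof:* Let $a$ be a schedule, and let $y(0)=0$ and $y(s)\ge-B$ for all $s$, where $B\ge0$. Summation by parts gives

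$$\sum_{s=1}^ta(s)\big(y(s)-y(s-1)\big)=a(t)y(t)+\sum_{s<t}\big(a(s)-a(s+1)\big)y(s)\ge-B.\tag{11}$$

Set $\gamma(0)=1$. Apply (11) with $a=w$ and $y(s)=\sum_{n\le s}(m_{\phi^*}(n)-m_\psi(n))-cs\gamma(s)$. The sum in the lemma is then at least

$$c\sum_{s=1}^t\rho(s)\gamma(s)\big[s\gamma(s)-(s-1)\gamma(s-1)\big]-C.$$

Since $2\gamma(s)\gamma(s-1)\le\gamma(s)^2+\gamma(s-1)^2$,

$$\gamma(s)\big[s\gamma(s)-(s-1)\gamma(s-1)\big]\ge\tfrac12\gamma(s)^2+\tfrac12\big[s\gamma(s)^2-(s-1)\gamma(s-1)^2\big].$$

Multiply by $\rho(s)$ and sum. The first term gives $I(t)/2$. The second gives a nonnegative quantity, by (11) with $a=\rho$ and $y(s)=s\gamma(s)^2$. Q.E.D.

The next lemma is a standard form of the inequality in [18].

*Lemma 2:* Let $Y(s)$ be $\mathcal F_s$-measurable, and let $\theta>0$ be a constant with $\theta|Y(s)|\le1$. Put $M(t)=\sum_{s\le t}(Y(s)-E\{Y(s)\mid\mathcal F_{s-1}\})$. For each $y>0$, with probability at least $1-e^{-y}$,

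$$M(t)\le\theta\sum_{s\le t}E\{Y(s)^2\mid\mathcal F_{s-1}\}+\frac y\theta\qquad\text{for all }t.$$

*Proof:* Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\big(\theta M(t)-\theta^2\sum_{s\le t}E\{Y(s)^2\mid\mathcal F_{s-1}\}\big)$ is a nonnegative supermartingale starting at 1. It ever exceeds $e^y$ with probability at most $e^{-y}$. Q.E.D.

*Lemma 3:* Let $\chi(s)\in\{0,1\}$ be predictable, and suppose that all path probabilities are at least $\rho(s)$ whenever $\chi(s)=1$. Let $M_\psi$ be the martingale of Lemma 2 for $Y=\chi w\,(X_\psi-X_{\phi^*})$. For $0<\theta\le1$ and $y>0$, with probability at least $1-e^{-y}$,

$$M_\psi(t)\le2\theta I(t)+y/\theta\qquad\text{for all }t.\tag{12}$$

If $I(t)\to\infty$, then $\max_{s\le t}|M_\psi(s)|=o(I(t))$ almost surely.

*Proof:* At most one of $X_\psi(s)$ and $X_{\phi^*}(s)$ is nonzero. Hence $|Y(s)|\le\gamma(s)\le1$ and $E\{Y(s)^2\mid\mathcal F_{s-1}\}\le2\rho(s)\gamma(s)^2$. Lemma 2 gives (12), and the same bound for $-M_\psi$. Letting $y\to\infty$ yields $\limsup|M_\psi(t)|/I(t)\le2\theta$ almost surely. Now let $\theta\to0$ and use the monotonicity of $I$. Q.E.D.

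*Lemma 4:* Suppose that (8) maps $\mathbf p$ to $\mathbf p'$ with step size $\lambda$, and that $v_j\ge v_i+2$ for all $i\ne j$. Then $p'_j\ge\min\{q_{\max},\,p_j+\lambda\}$.

*Proof:* The projection has the form $p'_i=\max\{q_{\min},\,p_i+\lambda v_i-\tau\}$ for some $\tau$. If $\lambda v_j-\tau\ge\lambda$, the claim follows. Otherwise $\lambda v_i-\tau<-\lambda$ for every $i\ne j$, so none of these coordinates increases. Either they all become $q_{\min}$, in which case $p'_j=q_{\max}$, or one of them decreases by more than $\lambda$. Q.E.D.

Say that $\phi^*$ is *ahead* if its score exceeds every other score by at least 2. By (4), Lemma 4 then applies to every automaton on $\phi^*$, with $j$ its action along $\phi^*$.

*Remark 4:* Suppose that all step sizes are at least 1 and that $\phi^*$ is ahead at the end of step $t$. Then all actions along $\phi^*$ have probability $q_{\max}$ at time $t+1$. Indeed, the values $v_{xi}$ start at 0 and change only when $Z_x$ is about to be updated. The last update of each automaton on $\phi^*$ therefore used the present values.

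*Theorem 1:* Let Algorithm 1 operate in an environment with margin $\gamma$. Suppose that

$$\sum_t\rho(t)\gamma(t)^2=\infty,\qquad\sum_t\lambda_x(t)=\infty\quad\text{for every }x.$$

Then, with probability 1, for all sufficiently large $t$,

$$\pi_*(t)=(1-\varepsilon(t))(q_{\max})^N+\varepsilon(t)/K.\tag{13}$$

Suppose in addition that all step sizes are at least 1 and that (3) holds almost surely with deterministic $c\in(0,1]$ and $C$. Then the probability that (13) fails at some $t>T$ is at most

$$K\exp\Big\{-\frac{c^2I(T)}{32}+\frac{c(C+2)}8\Big\}.\tag{14}$$

*Proof:* By (1), $E\{X_\phi(s)\mid\mathcal F_{s-1}\}=m_\phi(s)$. With $\chi\equiv1$, Lemma 1 gives

$$u_{\phi^*}(t)-u_\psi(t)\ge\frac c2I(t)-C-M_\psi(t).\tag{15}$$

By Lemma 3, the right side tends to infinity. Thus $\phi^*$ is ahead from some time on. By Lemma 4, the probability of an action along $\phi^*$ then never decreases. At each actuation of its automaton $Z_x$, it gains at least $\lambda_x(t)$ or reaches $q_{\max}$.

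We proceed down the optimal path by induction. Suppose that the automata above $Z_x$ eventually remain at $q_{\max}$; this is vacuous at the top. Since $q_{\max}\ge1/r$, the conditional probability that $Z_x$ is actuated is eventually at least $1/K$. Also $\sum_t\min\{\lambda_x(t),1\}=\infty$. A sum of adapted variables in $[0,1]$ diverges almost surely on the event that the sum of their conditional means diverges (the conditional Borel–Cantelli lemma). Hence the sum of $\min\{\lambda_x(t),1\}$ over the actuation times of $Z_x$ is infinite, and $Z_x$ also reaches $q_{\max}$. Now (7) gives (13).

For (14), take $\theta=c/8$ and $y=c^2I(T)/32-c(C+2)/8$ in (12). We may assume $y>0$. Outside an event of probability $Ke^{-y}$, the right side of (15) is at least $cI(t)/4-C-8y/c\ge2$ for all $t\ge T$ and all $\psi\neq\phi^*$. Remark 4 completes the proof. Q.E.D.

*Remark 5:* Take $\varepsilon\equiv0$ and $q_{\min}>0$, which is the sampling rule of [6]. Then $\pi_*(t)=(q_{\max})^N$ after finitely many steps. Condition (2) has been replaced by any given margin with $\sum\gamma(t)^2=\infty$, and the step sizes need not be square summable.

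The next theorem shows that the condition on the margin cannot be relaxed. Part b) shows that no single algorithm serves all admissible margins. The proof is in the Appendix.

*Theorem 2:* Let an arbitrary algorithm be given.

a) Let $\gamma$ and $\varepsilon$ be schedules with $\sum\varepsilon(t)\gamma(t)^2<\infty$. There is an environment with margin $\gamma$ in which the event

$$\liminf_{t\to\infty}\pi_*(t)>1/2\quad\text{and}\quad1-\pi_*(t)=O(\varepsilon(t))$$

has probability less than 1.

b) There are a schedule $\gamma$ with $\sum\gamma(t)^2=\infty$ and an environment with margin $\gamma$ in which the event $\liminf\pi_*(t)>1/2$ has probability less than 1.

Both environments can be taken to be P-models with deterministic means.

*Corollary 1:* Let $\gamma$ and $\varepsilon$ be schedules with $\varepsilon(t)\to0$.

a) Some algorithm achieves $1-\pi_*(t)=O(\varepsilon(t))$ almost surely in every environment with margin $\gamma$ if and only if $\sum\varepsilon(t)\gamma(t)^2=\infty$.

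b) Some algorithm achieves $\pi_*(t)\to1$ almost surely in every environment with margin $\gamma$ if and only if $\sum\gamma(t)^2=\infty$.

*Proof:* Part a) follows from Theorem 1 with $q_{\min}=0$ and from Theorem 2a). For necessity in b), use Theorem 2a) with $\varepsilon\equiv1$. For sufficiency, use a) with $\varepsilon(t)=1/(1+\sum_{s\le t}\gamma(s)^2)$. The series $\sum\varepsilon(t)\gamma(t)^2$ diverges by the Abel–Dini theorem. Q.E.D.

A small $\gamma$ protects against difficult environments, but it forces Algorithm 1 to converge slowly even in easy ones. Algorithm 2 keeps the protection and adapts its rate to the actual lead.

*Theorem 3:* Suppose that $\sum\varepsilon(t)\gamma(t)^2=\infty$ and that $t\varepsilon(t)\ge KL(t)$ for all large $t$. Let Algorithm 2 operate in an environment with margin $\gamma$. Then, with probability 1, for all sufficiently large $t$,

$$1-\pi_*(t)\le\min\Big\{\varepsilon(t),\ \frac{41^2K\,tL(t)}{G(t)^2}\Big\}.\tag{16}$$

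*Proof:* Let $T$ be the origin of the stage containing $t$. The function $b$ is nondecreasing within a stage, and $b(t)\ge\max\{T,\sqrt t\}$. By hypothesis, $b(t)\le t$ for large $t$.

*Step 1 (accuracy of the test).* We show that almost surely, for all large $t$ and all $\phi\ne\psi$,

$$\Big|S_\phi(t)-S_\psi(t)-\sum_{s=1}^t\big(m_\phi(s)-m_\psi(s)\big)\Big|\le20\,b(t).\tag{17}$$

Every $1/\pi_\phi(s)$ is at most

$$a(s)=\frac K{\hat\varepsilon(s)}=\max\Big\{\frac{T^{3/2}}{s^{1/2}L(s)},\ \frac K{\varepsilon(s)}\Big\}.$$

The function $s^{1/4}/L(s)$ is increasing for $s\ge1$, because $L(s)\log(s+30)>4$. For $T<s\le t$, the first entry of the maximum is therefore at most $T^{3/2}t^{1/4}s^{-3/4}/L(t)$. The second is at most $b(t)^2/(tL(t))$. Thus, for large $t$,

$$\max_{T<s\le t}a(s)\le\frac{b(t)}{L(t)},\qquad\sum_{T<s\le t}a(s)\le\frac{5b(t)^2}{L(t)}.\tag{18}$$

For integers $j,k\ge1$, apply Lemma 2 with $\theta=2^{-k}$, $y=2\log(2jk)$, and

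$$Y(s)=\big(X_\phi(s)-X_\psi(s)\big)\,\mathbf 1_{\{s\text{ lies in the }j\text{th stage},\ a(s)\le2^k\}}.$$

The indicator is predictable. Where it equals 1, the conditional second moment of $Y(s)$ is at most $2a(s)$. Since $\sum_{j,k}(2jk)^{-2}<\infty$, almost surely the bound of Lemma 2 fails for only finitely many pairs $(j,k)$.

Given $t$, let $j$ be the number of its stage and let $k=\lceil\log_2(b(t)/L(t))\rceil$. Then $k\to\infty$ with $t$, so the bound holds for this pair once $t$ is large. Moreover $j,k\le2+\log_2t$, so $y\le(4+o(1))L(t)$. By (18), the indicator equals 1 throughout $T<s\le t$, and

$$M(t)\le2^{-k}\,\frac{10b(t)^2}{L(t)}+2^ky\le(18+o(1))\,b(t).$$

The terms with $s\le T$ in (17) contribute at most $T\le b(t)$. Interchanging $\phi$ and $\psi$ gives the other side of (17).

*Step 2 (size of the exploration).* Let $t$ be large. If $t\le2T$, then $G(t)\le t\le2b(t)$. Otherwise $t-1$ lies in the same stage, and $\phi^*$ failed the test (10) at that time. By (17), $G(t-1)\le40b(t-1)$. In both cases $0<G(t)\le41b(t)$. By (9), $\hat\varepsilon(t)$ is then at most the right side of (16).

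*Step 3 (the optimal path stays ahead).* Apply Lemma 3 with $\chi(s)=0$ exactly when the scores are held fixed. This is permitted because $\hat\varepsilon(s)=\varepsilon(s)$ at all other times. Let $D$ be the value of $u_{\phi^*}-u_\psi$ at the start of the stage. The terms with $s\le T^3$ in Lemma 1 sum to at most $T^3$. So, for $t>T^3$ in the stage and before any restart at $t$,

$$u_{\phi^*}(t)-u_\psi(t)\ge D-T^3+\Big[\frac c2I(t)-C-2\max_{s\le t}|M_\psi(s)|\Big].\tag{19}$$

The bracket does not depend on $T$ and tends to infinity. If there are finitely many stages, $\phi^*$ is therefore eventually ahead.

Suppose that there are infinitely many stages. By (17), a path that passes (10) at a late time has the strictly largest cumulative mean reward. Since $G(t)>0$ for large $t$, that path is $\phi^*$. Hence $D=T^3+2$ in every late stage. The path $\phi^*$ is ahead while the scores are held fixed, and by (19) it stays ahead for the rest of the stage.

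In either case, Remark 4 gives $\pi_*(t)\ge1-\hat\varepsilon(t)$ for large $t$. Step 2 completes the proof. Q.E.D.

The factor $L(t)$ in (16) cannot be replaced by one of smaller order, even when a polynomial margin is known. The proof is in the Appendix.

*Theorem 4:* Let $0<\alpha<1/2$. For every algorithm there is a P-model environment with margin $t^{-\alpha}$, whose means may depend on the learner's path probabilities, in which the event

$$1-\pi_*(t)=o\big(tL(t)/G(t)^2\big)\tag{20}$$

has probability less than 1.

## VI. EXAMPLES

The following examples are consequences of the theorems; no simulations are reported.

### A. An Optimal Path That Is Usually the Worst

Let $m_{\phi^*}(t)=1$ when $t$ is a multiple of 3 and $2/5$ otherwise. Let all other means be $1/2$. Condition (2) fails, and $\phi^*$ is the worst path at two steps out of three. Yet $G(t)\sim t/10$, so Theorem 1 applies with $\gamma\equiv1$.

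### B. Attainable Rates

Table I follows from Corollary 1. The formulas specify the schedules for large $t$.

**TABLE I.** Almost sure orders of $1-\pi_*(t)$ over all environments with a given margin

| Guaranteed lead $t\gamma(t)$ | Attained by Algorithm 1 | Attained by no algorithm |
|---|---|---|
| $t$ | $1/(t\log t)$ | $1/(t\log^2t)$ |
| $t^{1-\alpha}$, $0<\alpha<1/2$ | $t^{2\alpha-1}/\log t$ | $t^{2\alpha-1}/\log^2t$ |
| $\sqrt t$ | $1/\log t$ | $1/\log^2t$ |
| $\sqrt{t/\log t}$ | $1/\log\log t$ | $1/(\log\log t)^2$ |
| $\sqrt t/\log t$ | none | $o(1)$ |

### C. One Tuning for Many Environments

Run Algorithm 2 with $\gamma(t)=(t\log(t+2))^{-1/2}$ and $\varepsilon(t)=1/L(t)$. Then $\pi_*(t)\to1$ almost surely whenever the lead has order at least $\sqrt{t/\log t}$. If the environment in fact has margin $t^{-\alpha}$ with $0\le\alpha<1/2$, the same algorithm gives $1-\pi_*(t)=O(t^{2\alpha-1}\log\log t)$ without knowing $\alpha$.

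## VII. CONCLUSIONS

For a known nonincreasing margin $\gamma$, the divergence of $\sum\varepsilon(t)\gamma(t)^2$ decides which nonincreasing almost sure rates $\varepsilon(t)\to0$ are attainable. A relative reward strength hierarchy that updates only along the chosen path attains all of them. The self-tuning version adapts to the actual lead, with a loss of optimal order in reacting environments. We have not optimized the constants or the dependence on $K$, and Theorem 3 is only asymptotic. Finite-time bounds for Algorithm 2 remain to be found.

## APPENDIX

### A. Proof of Proposition 1

For $r=2$, the rule of [6] (see its Remark 3) is as follows. An actuated automaton moves probability $\lambda(t)|v_{x1}-v_{x2}|/2$ to the action with the larger value. The move is omitted if it would leave the other action with probability at most $q_{\min}$.

Every path has probability at least $q_{\min}^2$ at every time, so all four paths are tried almost surely. Put $W_1=1-2u_{21}$, $W_2=1-2u_{22}$, and $W_3=W_1W_2$. Once all paths have been tried,

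$$v_1(t)=\tfrac35,\qquad v_2(t)=\tfrac34-\tfrac14\big(W_1(t)+W_2(t)+W_3(t)\big).\tag{A.1}$$

Each $W\in\{W_1,W_2,W_3\}$ satisfies

$$W(t)=(1-a(t))W(t-1)+z(t),$$

where $z$ is a bounded martingale difference and $a$ is $\pi_{21}$, $\pi_{22}$, or $\pi_{21}+\pi_{22}$, respectively. We have $a(t)\ge q_{\min}^2$ and $|a(t+1)-a(t)|=O(1/t)$. The predictable sequence $\kappa(t)=\lambda(t-1)/a(t)$ is therefore $O(1/t)$ and has increments $O(1/t^2)$, with deterministic constants. Now

$$\lambda(t-1)W(t-1)=\kappa(t)z(t)+\kappa(t)\big(W(t-1)-W(t)\big).$$

The sums of the first term form an $L^2$-bounded martingale. The sums of the second converge by summation by parts. So $\sum\lambda(t)W(t)$ converges almost surely, and (A.1) gives $\sum\lambda(t)(v_1(t)-v_2(t))=-\infty$.

If $\pi_*(t)\to(q_{\max})^2$, then $p_1(t)\to q_{\max}$, and eventually no downward move of $p_1$ is omitted. Hence $p_1(t+1)-p_1(t)\le\lambda(t)(v_1(t)-v_2(t))/2$ for large $t$. Outside a null set this forces $p_1(t)\to-\infty$, which is impossible. Q.E.D.

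### B. Two Lemmas on Change of Measure

From here on, $\mathcal F_t$ is generated by the seed and by the choices and rewards up to time $t$. Laws are taken on the $\sigma$-field generated by the whole history. The next lemma is a simple case of the criteria in [20] and [21].

*Lemma A1:* Let $t_0<t_1<\cdots$ be fixed times. Suppose that $P'=P$ on $\mathcal F_{t_0}$ and that, on each $\mathcal F_{t_l}$, $P'$ has density $\prod_{k=1}^l(1+\zeta_k)$ with respect to $P$. Here each $\zeta_k>-1$ is bounded and $\mathcal F_{t_k}$-measurable. Put $\sigma_k^2=E_P\{\zeta_k^2\mid\mathcal F_{t_{k-1}}\}$.

a) If $P(A)>0$ and $\sum\sigma_k^2<\infty$ on $A$, then $P'(A)>0$.

b) If the $\sigma_k^2$ are bounded by summable constants, then $P$ and $P'$ are equivalent, that is, they have the same null sets.

*Proof:* The $\zeta_k$ are martingale differences under $P$. Where their conditional variances have a finite sum, both $\sum\zeta_k$ and $\sum\zeta_k^2$ converge almost surely. The almost sure limit $f$ of the densities is therefore positive $P$-almost everywhere on $A$. Fatou's lemma gives $P'(B)\ge E_P\{f\mathbf 1_B\}$ for $B\in\bigcup_t\mathcal F_t$, and the monotone class theorem extends this to all events. This proves a).

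In b), the densities are bounded in $L^2(P)$, so $P'$ is absolutely continuous with respect to $P$. Part a) gives the converse. Q.E.D.

Fix two paths $\phi_1$ and $\phi_2$, with probabilities $\pi_1$ and $\pi_2$. For a predictable sequence $d$ with $|d(t)|\le1/4$, let $\mathcal E(d)$ be the P-model environment with

$$m_{\phi_1}(t)=\tfrac12,\qquad m_{\phi_2}(t)=\tfrac12+d(t),$$

and all other means 0. Let $P_d$ be the law of the history of the given algorithm in $\mathcal E(d)$.

*Lemma A2:* Let $d$ and $d'$ be two such sequences, and put $g(t)=\pi_2(t)(d(t)-d'(t))^2$.

a) If $P_d(A)>0$ and $\sum g(t)<\infty$ on $A$, then $P_{d'}(A)>0$.

b) Let $J=(t_0,t_1]$ be a fixed interval, and suppose that $\sum_{t\in J}g(t)\le H$ for a constant $H$. Let $\Lambda$ be the product over $J$ of the one-step likelihood ratios of $P_{d'}$ to $P_d$. There is an absolute constant $C_0$ such that

$$E_{P_d}\{\Lambda^\nu\mid\mathcal F_{t_0}\}\le e^{C_0H}\qquad\text{for }\nu=2\text{ and }\nu=-16.$$

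*Proof:* With $m=1/2+d(t)$, the one-step ratio is $1+\zeta(t)$, where

$$\zeta(t)=\mathbf 1_{\{\phi(t)=\phi_2\}}\frac{(d'(t)-d(t))(\beta(t)-m)}{m(1-m)}.$$

The ratio lies in $[1/3,3]$. Under $P_d$, $\zeta(t)$ has conditional mean 0 and conditional variance at most $16g(t)/3$. Lemma A1 gives a).

By Taylor's formula, $(1+\zeta)^\nu\le1+\nu\zeta+C_1\zeta^2$ on this range, with $C_1$ absolute. Put $C_0=16C_1/3$. The partial products of $(1+\zeta(t))^\nu e^{-C_0g(t)}$ then form a supermartingale, which gives b). Q.E.D.

### C. Proof of Theorem 2

a) The environments $\mathcal E(-\gamma/4)$ and $\mathcal E(\gamma/4)$ have optimal paths $\phi_1$ and $\phi_2$, respectively. In both, $G(t)\ge t\gamma(t)/4$. Suppose that the stated event has probability 1 in both. Then

$$A=\Big\{\liminf\pi_1(t)>\tfrac12,\ \sum\pi_2(t)\gamma(t)^2<\infty\Big\}$$

has probability 1 in the first environment and 0 in the second. This contradicts Lemma A2a).

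b) Divide time into consecutive intervals $J_k$ of lengths $(k!)^2$, $k\ge2$. Let $\xi_k$ be independent bits with $\Pr\{\xi_k=1\}=1/k$. On $J_k$, put $\gamma_\xi(t)=1/k!$ if $\xi_k=1$, and $\gamma_\xi(t)=1/(k+1)!$ otherwise. Each $\gamma_\xi$ is a schedule. Almost surely infinitely many $\xi_k$ equal 1, so that $\sum\gamma_\xi(t)^2=\infty$.

Let $Q^\pm$ be the average of $P_{\pm\gamma_\xi/4}$ over $\xi$. Let $P^\pm=P_{\pm\gamma_0/4}$, where $\gamma_0$ corresponds to $\xi\equiv0$. Since $\sum\gamma_0(t)^2=\sum(k+1)^{-2}<\infty$, Lemma A2a) shows that $P^+$ and $P^-$ are equivalent.

Up to the end of any interval, the density of $Q^\pm$ with respect to $P^\pm$ is a product of factors $1+(\Lambda_k-1)/k$. Here $\Lambda_k$ is the likelihood ratio on $J_k$ of $\xi_k=1$ to $\xi_k=0$. By Lemma A2b) with $H=1/16$, these factors have conditional variances $O(k^{-2})$. By Lemma A1b), $Q^\pm$ is equivalent to $P^\pm$. Hence $Q^+$ and $Q^-$ are equivalent.

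If b) were false, the event $\liminf\pi_1(t)>1/2$ would have probability 1 under $Q^-$ and 0 under $Q^+$. This is a contradiction. Q.E.D.

### D. Proof of Theorem 4

Suppose that an algorithm satisfies (20) almost surely in every P-model environment with margin $t^{-\alpha}$. Since $\alpha<1/2$, it follows that $\pi_*(t)\to1$ in each of them. We shall insert rare increases of the lead. They force the algorithm to explore so little that it cannot tell which path is optimal.

*Step 1 (the environments).* Define

$$n(t)=\sum_{s\le t}\Big(\pi_2(s)+\frac1s\Big),\qquad n_k=n(2^k),\qquad R_k=\frac{n_{k+1}}{n_k},\qquad J_k=(2^k,2^{k+1}].$$

The sequence $n(t)$ is predictable and increasing, and $1+k/2\le n_k\le2^{k+1}$. Fix $0<\eta\le1/8$ with $C_0\eta^2\le1/4$. Put

$$\delta(t)=\frac18\max\Big\{t^{-\alpha},\ \frac1{\sqrt{n(t)}\,(1+\log n(t))}\Big\},\qquad h(t)=\frac{\eta\sqrt{n_k\log k}}{n(t)}\quad(t\in J_k,\ k\ge2).$$

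Both are at most $1/8$, and $\delta$ is nonincreasing. Since $\pi_2(t)\le n(t)-n(t-1)$,

$$\sum_{t\in J_k}\pi_2(t)h(t)^2\le\eta^2n_k\log k\int_{n_k}^\infty\frac{dz}{z^2}=\eta^2\log k.\tag{A.2}$$

Let $\xi_k$, $k\ge2$, be independent bits with means $\mu_k=k^{-3/4}$. Put $d_\xi(t)=-\delta(t)-\xi_kh(t)$ on $J_k$, and $d_\xi(t)=-\delta(t)$ for $t\le4$. For every $\xi$, the environment $\mathcal E(d_\xi)$ has optimal path $\phi_1$, lead $G(t)=\sum_{s\le t}|d_\xi(s)|$, and margin $t^{-\alpha}$. Thus (20) holds almost surely under the joint law of $\xi$ and the history. Let $Q$ be the marginal law of the history.

*Step 2 (the history reveals little about $\xi$).* Let $\Lambda_k$ be the likelihood ratio on $J_k$ of $\xi_k=1$ to $\xi_k=0$. It is a function of the history alone. By (A.2) and Lemma A2b), its conditional moments of orders $2$ and $-16$ under $P_{-\delta}$ are at most $k^{1/4}$.

On $\mathcal F_{2^{l+1}}$, the density of $Q$ with respect to $P_{-\delta}$ is $\prod_{k=2}^l(1+\mu_k(\Lambda_k-1))$. Since $\sum\mu_k^2k^{1/4}<\infty$, Lemma A1b) shows that $Q$ and $P_{-\delta}$ are equivalent. Markov's inequality gives $P_{-\delta}\{\Lambda_k<k^{-1/8}\}\le k^{-7/4}$. Hence $\Lambda_k\ge k^{-1/8}$ for all large $k$, almost surely under both laws.

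By Bayes' formula, given $\mathcal F_{2^{l+1}}$, the bits $\xi_2,\dots,\xi_l$ are independent, with means that do not depend on $l$. By martingale convergence, all the bits are independent given the whole history, with the same means. For large $k$, these means satisfy

$$\frac{\mu_k\Lambda_k}{1-\mu_k+\mu_k\Lambda_k}\ge\frac12k^{-7/8}.\tag{A.3}$$

*Step 3 (two growth bounds).* The statements in Steps 3 and 4 hold almost surely under the joint law, and the implied constants may be random. For $t\in J_k$,

$$G(t)\ge2^k\delta(2^k)\ge\frac{2^k}{8(k+2)\sqrt{n_k}}.$$

We have $\pi_2\le1-\pi_*$, and $L(t)=O(\log k)$ on $J_k$. Summing (20) over $J_k$ gives $n_{k+1}-n_k\le1+o(n_kk^2\log k)$. Thus there is a $k_0\ge2$ with

$$R_k\le k^3\qquad(k\ge k_0).\tag{A.4}$$

If $\xi_k=1$, then $G(t)\ge2^k\eta\sqrt{n_k\log k}/n_{k+1}$ throughout $J_{k+1}$. Summing (20) over $J_{k+1}$ gives $n_{k+2}-n_{k+1}\le1+o(n_{k+1}^2/n_k)$. Since $n_k\to\infty$ and $R_k\ge1$, this means that $R_{k+1}\le1+o(R_k)$ along these $k$.

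Put $\kappa=\alpha/4$ and $V=\{k\ge2:R_{k+1}>1+\kappa R_k\}$. The set $V$ is determined by the history, and only finitely many of its elements have $\xi_k=1$. Apply the second Borel–Cantelli lemma conditionally on the history. By (A.3), $\sum_{k\in V}k^{-7/8}<\infty$. Consequently

$$|V\cap[2,l]|=O(l^{7/8}).\tag{A.5}$$

*Step 4 (the total exploration is small).* Let $l$ be large and $\ell=\lceil4\log_2l\rceil$. Call $k\le l$ *regular* if $k\ge k_0+\ell$ and $V\cap[k-\ell,k)$ is empty. For a regular $k$, iterating $R_{i+1}\le1+\kappa R_i$ and using (A.4) gives

$$R_k\le\frac1{1-\kappa}+\kappa^{\ell}l^3\le1+2\kappa+\frac1l.$$

By (A.5), there are $O(l^{7/8}\log l)$ other indices $k\le l$. By (A.4), each has $\log R_k=O(\log l)$. Hence $\log n_l\le\alpha l/2+o(l)$, and so $n_l\le2^{\alpha l}$ for large $l$.

*Step 5 (contradiction).* By Step 4, $Q$-almost surely

$$\sum_{t\ge2}\pi_2(t)t^{-2\alpha}\le\sum_{k\ge0}n_{k+1}2^{-2\alpha k}<\infty.$$

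On every history,

$$\sum_{t\ge2}\frac{\pi_2(t)}{n(t)(1+\log n(t))^2}\le\int_1^\infty\frac{dz}{z(1+\log z)^2}=1.$$

Therefore the event

$$A=\Big\{\pi_1(t)\to1,\ \sum\pi_2(t)\delta(t)^2<\infty\Big\}$$

has probability 1 under $Q$, and hence under $P_{-\delta}$. Lemma A2a) gives $P_\delta(A)>0$. But $\mathcal E(\delta)$ has margin $t^{-\alpha}$ and optimal path $\phi_2$, so $\pi_2(t)\to1$ almost surely under $P_\delta$. This is a contradiction. Q.E.D.
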